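# Learning from Convex Coarse Data beyond Gaussian Noise: A Dichotomy at Log-Concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning from coarse data, a latent vector $\mu+\sigma Z\in\mathbb R^d$ is observed only through the cell of a partition that contains it. For standard Gaussian noise, convexity of the cells is known to yield both a geometric criterion for identifiability and a polynomial-time estimator. We ask which noise laws share these properties. For i.i.d. noise coordinates with a regular density, we prove a dichotomy. Estimating $\mu$ takes polynomial time if the density is log-concave. It is NP-hard for **every** other density, even when the partition is known and polynomially many samples suffice. Our algorithm also covers an unknown scale and a class of heavy-tailed laws with non-concave likelihoods, including the multivariate Student law with more than one degree of freedom. It reaches total variation error $\varepsilon$ from $\widetilde O(d/\varepsilon^2)$ samples. For all these laws, provided they have full support, identifiability fails exactly when the cells are parallel cylinders or cones with a common apex.

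## 1 Introduction

Many observations specify only a region in which a latent quantity lies. An ordinal label specifies an interval, a rounded measurement specifies a box, and a choice or a ranking specifies a polyhedral cone of utilities. Fotakis et al. (2021) studied the complexity of estimation from such **coarse data** when the latent vector is Gaussian with identity covariance. They proved that the problem is NP-hard for general cells and that the log-likelihood is concave for convex cells. Kalavasis et al. (2026) then characterized the identifiable convex partitions and gave a polynomial-time estimator.

These results concern a single noise law. Models of ordinal responses and choices also use logistic, Gumbel and Student noise, often with an unknown scale. This raises the question of which noise laws make convex coarse data tractable. The shape of the likelihood does not settle it, because an efficient estimator need not maximize the likelihood.

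We answer the question for noise with i.i.d. coordinates. Our positive results hold more generally for the *$\nu$-convex* laws defined in Section 3. This class contains all log-concave laws and the multivariate Student law with $\nu$ degrees of freedom. There are three results.

**(R1) Identifiability.** *For $\nu$-convex noise with full support, location and scale are identifiable unless the cells are parallel cylinders or cones with a common apex.*

**(R2) Efficient learning.** *For $\nu>1$, location and scale can be fitted to total variation error $\varepsilon$ in polynomial time from $\widetilde O(d/\varepsilon^2)$ samples. The partition may be unknown, and the noise may be nonsmooth or have bounded support.*

**(R3) Dichotomy.** *For i.i.d. noise coordinates with a regular density $f$, polynomial-time estimation is possible if and only if $f$ is log-concave, unless $\mathsf{NP}=\mathsf{RP}$.*

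A violation of log-concavity on any interval, however slight, therefore causes hardness. The dependence between coordinates also matters. For $\nu>1$, multivariate Student noise is tractable, whereas independent Student coordinates with the same marginals are not.

## 2 Related work

**Learning from coarse data.** The statistical model goes back to Heitjan and Rubin (1991). For Gaussian noise and partitions that preserve an $\alpha$ fraction of the information, Fotakis et al. (2021) proved a sample bound $\widetilde O(d/(\alpha\varepsilon)^2)$ for maximum likelihood. The bound for the polynomial-time estimator of Kalavasis et al. (2026) scales as $\alpha^{-4}$. Ours scales as $\alpha^{-2}$ for every noise law in (R2). Kalavasis et al. (2025) treat certain non-convex partitions arising from self-selection, again with Gaussian noise. The hardness proof of Fotakis et al. uses non-convex cells, while all cells in ours are convex.

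**Concavity of cell probabilities.** Prékopa's (1973) theorem makes the probability of a convex cell log-concave in the location when the noise is log-concave. Pratt (1981) and Burridge (1981) established concavity for ordinal and grouped data, and we use the parametrization $(\mu/\sigma,1/\sigma)$ from that literature. Ma et al. (2025, Appendix A.2) proved strict log-concavity for strictly log-concave densities and cells that are not cylinders. Their theorem yields the known-scale case of (R1) for such densities. Our argument needs no strictness, and it relies on the inequality of Borell (1975) and Brascamp and Lieb (1976).

**Related techniques.** Playing the mean of a log-concave weight is familiar from centroid methods (Bertsimas and Vempala, 2004), exp-concave online learning (Hazan et al., 2007) and contextual search (Paes Leme et al., 2022). We supply a surrogate loss that makes this approach work for non-concave likelihoods. Sampling from heavy-tailed convex measures was studied by Chandrasekaran et al. (2009). In our lower bound, the compare-and-discard step resembles advantage distillation (Maurer, 1993). The final cells form a cycle of overlapping rods, a classical obstruction to depth ordering (Chazelle et al., 1992).

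## 3 Formulation

**Coarse data.** A *convex partition* is a countable family of convex sets with nonempty, pairwise disjoint interiors that covers $\mathbb R^d$ up to a null set. The noise $Z$ has a known density. We write

$$X=\mu+\sigma Z=\frac{Z+m}{\tau},\qquad \theta=(m,\tau)=(\mu/\sigma,\,1/\sigma).$$

Each observation is the cell containing a fresh copy of $X$. The partition may be fixed, or redrawn independently for each observation from an unknown law.

Let $\Lambda$ be the expected counting measure of the cells, and put

$$p_\theta(C)=\Pr(X\in C)=\Pr(Z\in\tau C-m).$$

The law $Q_\theta$ of the observed cell has density $p_\theta$ with respect to $\Lambda$. In particular,

$$\int p_\theta\,d\Lambda=1\qquad\text{for every }\theta. \tag{1}$$

The true parameter is $\theta^*$. It is *identifiable* if $Q_\theta\ne Q_{\theta^*}$ for all $\theta\ne\theta^*$. The partition is *$\alpha$-informative* at $\theta^*$ if

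$$d_{\rm TV}(Q_\theta,Q_{\theta^*})\ge\alpha\min\{1,\|\theta-\theta^*\|\}$$

for all admissible $\theta$. When the scale is known, we fix $\tau=1$ and identify $\theta$ with $\mu$. For Gaussian noise, this definition then agrees up to constants with the one in Kalavasis et al. (2026).

**Noise.** For $\nu>0$, the noise is *$\nu$-convex* if its density is proportional to $V^{-(d+\nu)}$ for a lower semicontinuous convex function $V:\mathbb R^d\to(0,\infty]$. A log-concave density is $\nu$-convex for every $\nu$, since the exponential of a convex function is convex. The multivariate Student law has $V(z)=(1+\|z\|^2/\nu)^{1/2}$.

For the algorithm, we are given a number $R\ge2$ such that

$$V(z)\ge\max\{1,\|z\|/R\}\ \text{ for all }z,\qquad V(z)\le R\ \text{ for }\|z\|\le 1/R, \tag{2}$$

and such that $\theta^*$ lies in $\Theta=\{\|m\|\le R,\ 1/R\le\tau\le R\}$. With known scale, $\Theta$ denotes the slice $\tau=1$.

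**Computation.** A cell is presented as a rational polyhedron, or by a membership oracle together with an inscribed ball. Its *size* is the bit length of this description. For upper bounds, $V$ is given by an evaluation oracle, and we count oracle calls and real arithmetic operations.

The lower bound is in the bit model. A density is *samplable* if a randomized algorithm running in time $\mathrm{poly}(b)$ produces a draw from it to accuracy $2^{-b}$, except with probability $2^{-b}$.

## 4 Theoretical results

The positive results rest on (1) and the following property of a single cell.

**Theorem 4.1.** *If the noise is $\nu$-convex and $C$ is convex, then $\theta\mapsto p_\theta(C)^{-1/\nu}$ is convex.*

*Proof.* Let $\theta=(1-s)\theta_0+s\theta_1$ with $s\in(0,1)$. Convexity of $C$ gives

$$\tau C-m=(1-s)(\tau_0C-m_0)+s(\tau_1C-m_1).$$

Now apply Theorem A.1. ∎

When $p_\theta(C)$ is positive and differentiable, the tangent inequality for this convex function reads

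$$1+\frac1\nu\big\langle\nabla\log p_\theta(C),\,\theta-\theta^*\big\rangle\le\left(\frac{p_\theta(C)}{p_{\theta^*}(C)}\right)^{1/\nu}. \tag{3}$$

We first establish (R1).

**Theorem 4.2 (Identifiability).** *Let the noise be $\nu$-convex for some $\nu>0$, with an everywhere positive density. Then $\theta^*$ fails to be identifiable if and only if one of the following holds.*

1. *There is $v\neq0$ such that $\overline C+\mathbb Rv=\overline C$ for $\Lambda$-almost every $C$.*
2. *There is $x_0$ such that $\overline C$ is a cone with apex $x_0$ for $\Lambda$-almost every $C$.*

*If the scale is known, identifiability fails exactly in case 1.*

*Proof.* In case 1, translating $X$ by $v$ preserves the law of the observation. In case 2, dilating $X$ about $x_0$ does so.

Conversely, suppose that $Q_{\theta_0}=Q_{\theta_1}$ with $\theta_0\ne\theta_1$. Put $\theta_s=(1-s)\theta_0+s\theta_1$ for all real $s$ with $\tau_s>0$. For almost every $C$, the finite convex function $s\mapsto p_{\theta_s}(C)^{-1/\nu}$ has equal values at $0$ and $1$. Hence $p_{\theta_s}\ge p_{\theta_0}$ almost everywhere if $s\in[0,1]$, and $p_{\theta_s}\le p_{\theta_0}$ almost everywhere otherwise.

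In either case, (1) forces equality. Using rational $s$ and continuity, we conclude that for almost every $C$, the probability $p_{\theta_s}(C)$ is a positive constant over all admissible $s$.

Suppose that $\tau_0=\tau_1$, and let $v=\mu_1-\mu_0$. Since the law of $Z$ is tight, $C$ comes within a fixed distance of $sv$ for every real $s$. Thus $v$ and $-v$ are recession directions of $\overline C$, which is case 1.

Otherwise, $m=\tau x_0-z_0$ along the line for some fixed $x_0,z_0$. Then

$$\Pr\big(Z\in z_0+\tau(\overline C-x_0)\big)$$

is a positive constant for $\tau\in(0,\infty)$. Letting $\tau\to\infty$ shows that $x_0\in\overline C$, so the sets $\tau(\overline C-x_0)$ are nested. Nested closed convex sets with nonempty interiors coincide if they have equal mass under a positive density. This is case 2. ∎

We turn to (R2). Under $Q_{\theta^*}$, the right side of (3) has a moment of order $\nu$ at most one. If $\nu>1$, we can raise (3) to a power between $1$ and $\nu$. This produces a curved convex loss whose expectation at $\theta^*$ is still negative.

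**Theorem 4.3 (Efficient learning).** *Fix $\nu>1$. For every $\nu$-convex noise satisfying (2), every random convex partition and every $\theta^*\in\Theta$, the algorithm below uses $n$ observations and returns $\hat\theta\in\Theta$ with*

$$\mathbb E\,d_{\rm TV}(Q_{\hat\theta},Q_{\theta^*})^2\le C_\nu\,\frac{d\log(ndR)}{n}. \tag{4}$$

*Its running time is polynomial in $n$, $d$, $R$ and the sizes of the observed cells.*

*Proof.* **Regularization.** Lemma A.3 replaces the noise by another $\nu$-convex law within total variation $n^{-2}$. This changes each $Q_\theta$ by at most $n^{-2}$ and the law of the sample by at most $1/n$. It therefore suffices to prove (4) for the new law. We may thus assume that $V$ is differentiable and $G$-Lipschitz, with $G=\mathrm{poly}(n,d,R)$ and $V(z)\ge\max\{1,\|z\|/(2R)\}$.

The density of $X$ is proportional to $\tau^dV(\tau x-m)^{-(d+\nu)}$. With $z=\tau x-m$, its score is

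$$s_\theta(x)=\left((d+\nu)\frac{\nabla V(z)}{V(z)},\ \ \frac d\tau-(d+\nu)\frac{\langle\nabla V(z),z+m\rangle}{\tau V(z)}\right).$$

For $\theta\in\Theta$, its norm is at most some $L_0=\mathrm{poly}(n,d,R)$, uniformly in $x$. Differentiation under the integral gives

$$\nabla\log p_\theta(C)=\mathbb E_\theta[s_\theta(X)\mid X\in C]. \tag{5}$$

**Algorithm.** Set $q=\min\{2,(1+\nu)/2\}$ and $\ell(u)=(1+u)_+^q-1$. Take $\eta\in(0,1]$ from Lemma A.4. For $t=1,\dots,n$, do the following.

1. Let $\pi_t\propto\exp(-\eta\sum_{j<t}\ell_j)$ on $\Theta$. Compute an approximation $\theta_t\in\Theta$ to its mean $\bar\theta_t$.
2. Read the cell $C_t$. Compute an approximation $g_t$ to $\nabla\log p_{\theta_t}(C_t)$ with $\|g_t\|\le L_0$.
3. Define $\ell_t(\theta)=\ell(\langle g_t,\theta_t-\theta\rangle/\nu)$.

Return $\theta_t$ for a uniformly random $t$.

On the relevant bounded sets, $\ell_t(\theta)$ is $L$-Lipschitz in each of $g_t$, $\theta_t$ and $\theta$, for some $L=\mathrm{poly}(n,d,R)\ge1$. We require both approximations to have expected error at most $1/(nL)$. Appendix A.3 achieves this in polynomial time.

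**Loss at the true parameter.** Let $\gamma=q/\nu\in(0,1)$ and $c_\nu=\min\{\gamma,1-\gamma\}$. Since $\ell$ is nondecreasing and $C_t$ is independent of $\theta_t$, inequality (3) gives

$$\mathbb E[\ell_t(\theta^*)\mid\theta_t]\le\int p_{\theta_t}^{\gamma}p_{\theta^*}^{1-\gamma}\,d\Lambda-1+\frac1n .$$

As a function of $\gamma$, the integral is convex and equals $1$ at $0$ and $1$. At $1/2$ it is the Hellinger affinity, which is at most $1-d_{\rm TV}^2/2$. Consequently,

$$\mathbb E\,\ell_t(\theta^*)\le-c_\nu\,\mathbb E\,d_{\rm TV}(Q_{\theta_t},Q_{\theta^*})^2+1/n. \tag{6}$$

**Total weight.** Put $I_t=\int_\Theta\exp(-\eta\sum_{j\le t}\ell_j)\,d\theta$. Every $\ell_j$ is convex, so $\pi_t$ is log-concave. For $\theta\sim\pi_t$, the variable $\langle g_t,\bar\theta_t-\theta\rangle/\nu$ is therefore centered and log-concave. Lemma A.4 yields

$$I_t/I_{t-1}=\mathbb E_{\pi_t}e^{-\eta\ell_t}\le e^{L\|\theta_t-\bar\theta_t\|}.$$

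Thus $\mathbb E\log(I_n/I_0)\le1$.

For a lower bound, integrate only over $\theta^*+(\Theta-\theta^*)/(3nLR)$. The diameter of $\Theta$ is at most $3R$, so

$$\log(I_n/I_0)\ge-\eta\sum_{t=1}^n\ell_t(\theta^*)-1-(d+1)\log(3nLR).$$

Taking expectations and using (6), we obtain

$$\eta c_\nu\sum_{t=1}^n\mathbb E\,d_{\rm TV}(Q_{\theta_t},Q_{\theta^*})^2\le3+(d+1)\log(3nLR).$$

This proves (4). ∎

The order $d/n$ is already necessary for Gaussian noise observed on a sufficiently fine grid. For an $\alpha$-informative partition and $\varepsilon\le1$, Markov's inequality gives $\|\hat\theta-\theta^*\|\le\varepsilon$ with probability $2/3$ from

$$n=O_\nu\!\left(\frac{d}{\alpha^2\varepsilon^2}\log\frac{dR}{\alpha\varepsilon}\right) \tag{7}$$

observations. The next theorem determines which i.i.d. noises admit such an estimator.

**Theorem 4.4 (Dichotomy).** *Fix a continuous, everywhere positive probability density $f$ on $\mathbb R$ of bounded variation. Let $Z$ have i.i.d. coordinates with density $f$, and let $\sigma=1$.*

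**(a)** *Suppose that $f$ is log-concave. For every $\alpha$-informative convex partition and $\|\mu^*\|\le R$, one can estimate $\mu^*$ to error $\varepsilon$ with probability $2/3$ from (7) observations. The running time is polynomial in $d$, $R$, $1/\alpha$, $1/\varepsilon$ and the cell sizes.*

**(b)** *Suppose that $f$ is samplable and not log-concave. Unless $\mathsf{NP}=\mathsf{RP}$, no $\mathrm{poly}(d)$-time algorithm estimates $\mu^*$ to error $1/2$ with probability $2/3$. This holds even if $\|\mu^*\|\le d$ and the partition is fixed, known, $d^{-3}$-informative and made of rational polyhedra of size $\mathrm{poly}(d)$.*

*Proof.* For (a), take $\nu=2$ and

$$V(z)=\prod_{i=1}^d\big(\|f\|_\infty/f(z_i)\big)^{1/(d+2)}.$$

This function is convex, at least $1$, and bounded by a constant on the unit ball. A log-concave density satisfies $f(x)\le Ce^{-c|x|}$, so $V(z)\ge c'\|z\|/d$. Hence (2) holds after enlarging $R$ to $\max\{R,C'd\}$, and Theorem 4.3 applies. Part (b) is proved in Appendix B. ∎

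The proof of (b) amplifies a small violation of log-concavity. We construct polyhedral cells inside which a linear form of the noise is almost exactly a fair $\pm1$ coin. Given two such coins, convex cells can certify that a coordinate of $\mu$ is close to one of two values while hiding which one.

Finally, the threshold $\nu=1$ in our analysis corresponds to a change in the likelihood itself.

**Proposition 4.5 (Transition at the Cauchy law).** *Let the noise be multivariate Student with $\nu$ degrees of freedom, and let $\mathcal L(\theta)=\int p_{\theta^*}\log(p_\theta/p_{\theta^*})\,d\Lambda$. If $\nu\ge1$, then for every convex partition $\mathcal L$ is nondecreasing along each segment directed toward $\theta^*$. If $\nu<1$, then $\mathcal L$ can have a non-global local maximum, even with $d=1$, known scale and three cells.*

*Proof.* The Student scores are bounded, locally uniformly in $\theta$, so we may differentiate under the integral. For $\nu\ge1$, inequality (3) and Hölder's inequality give

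$$\langle\nabla\mathcal L(\theta),\theta-\theta^*\rangle\le\nu\left(\int p_\theta^{1/\nu}p_{\theta^*}^{1-1/\nu}\,d\Lambda-1\right)\le0.$$

For $\nu<1$, let $\mu^*=0$. Cut the line at $a-h$ and $a$, where $h=a^{(1+\nu)/2}$ and $a$ is large. The left and middle cells contribute $O(1/h)$ and $O(ha^{-1-\nu})$ to $\mathcal L'(a)$. Both terms are $o(a^{-\nu})$. The right cell contributes a positive term of order $a^{-\nu}$, so $\mathcal L'(a)>0$.

Since $\mathcal L(\mu)\to-\infty$ as $\mu\to\infty$, there is a local maximum beyond $a$. The unique global maximum is at $0$, by Theorem 4.2. ∎

## 5 Discussion

**Perspectives and future directions.** The statistical analysis in Theorem 4.3 uses only bounded scores and convexity of $p_\theta^{-1/\nu}$. It may therefore be useful for other models with non-concave likelihoods. The complexity of the case $\nu\le1$ remains open. Proposition 4.5 obstructs local likelihood ascent for $\nu<1$, but it is not a computational lower bound.

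**Limitations.** The noise law is known up to location and scale, and cells have positive volume. Exactly observed coordinates must therefore be recorded at finite precision. The running time is polynomial in $R$, although the sample size is only logarithmic in $R$. The dichotomy concerns i.i.d. coordinates and worst-case partitions. Particular partitions can remain easy when $f$ is not log-concave.

**Conclusion.** For regular i.i.d. noise, log-concavity is the exact condition for efficient estimation from convex coarse data, unless $\mathsf{NP}=\mathsf{RP}$. For dependent noise, the tractable class also includes heavy-tailed convex measures, with nearly optimal sample complexity.

## Appendix A. Convex measures

### A.1 Known results

**Theorem A.1** (Borell, 1975; Brascamp and Lieb, 1976). *If $P$ is a $\nu$-convex law, $A$ and $B$ are convex sets of positive probability, and $s\in[0,1]$, then*

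$$P((1-s)A+sB)^{-1/\nu}\le(1-s)P(A)^{-1/\nu}+sP(B)^{-1/\nu}.$$

We use log-concave rounding and sampling in the following standard form.

**Theorem A.2** (Lovász and Vempala, 2006, 2007). *Let $g$ be a log-concave function on $\mathbb R^D$, given by an evaluation oracle. Suppose that $g(x)\le2^b\exp(-2^{-b}\|x\|)$ everywhere and that $g\ge2^{-b}$ on a given ball of radius $2^{-b}$. Then $g/\int g$ can be sampled to total variation error $\xi$ in time $\mathrm{poly}(D,b,1/\xi)$.*

### A.2 Two lemmas

**Lemma A.3.** *Let $\nu>1$, assume (2), and let $\xi\in(0,1)$. There are $G=\mathrm{poly}(d,R,1/\xi)$ and a differentiable, convex, $G$-Lipschitz function $\widetilde V(z)\ge\max\{1,\|z\|/(2R)\}$ whose associated law is within total variation $\xi$ of the noise. Its values and gradients are computable to exponential accuracy in polynomial time.*

*Proof.* For $G\ge1$, define

$$\chi(z)=G\sqrt{\|z\|^2+G^{-4}}-G^{-1},\qquad \widetilde V(x)=\min_y\{V(y)+\chi(x-y)\}.$$

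The function $\chi$ is convex, nonnegative and $G$-Lipschitz. It has a $G^3$-Lipschitz gradient and satisfies $\chi(0)=0$ and $\chi(z)\ge G\|z\|-1$. The infimal convolution $\widetilde V$ inherits convexity and both Lipschitz bounds.

Moreover, $1\le\widetilde V\le V$ and $\widetilde V(x)\ge\|x\|/R-1$, which gives the claimed lower bound. Since $V$ is bounded on a known ball, the ellipsoid method computes $\widetilde V$. Finite differences then give its gradient.

Let $N$ and $\widetilde N$ be the integrals of $V^{-(d+\nu)}$ and $\widetilde V^{-(d+\nu)}$. Probabilities and expectations below refer to the new law. Because $\nu>1$, the divergence of $x\widetilde V(x)^{1-d-\nu}$ integrates to zero. By convexity,

$$d\,\mathbb E\widetilde V=(d+\nu-1)\,\mathbb E\langle x,\nabla\widetilde V(x)\rangle\ge(d+\nu-1)\big(\mathbb E\widetilde V-\widetilde V(0)\big).$$

Hence $\mathbb E\widetilde V\le C_\nu dR$.

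Fix $\lambda>0$, and suppose that $\widetilde V(x)\le\lambda G/R$. The minimizer $y$ satisfies $\|x-y\|\le\widetilde V(x)/G$, so $x=y+\lambda z$ with $\|z\|\le1/R$. Convexity and (2) give

$$V\big(x/(1+\lambda)\big)\le V(y)+\lambda R\le(1+\lambda R)\widetilde V(x).$$

Raising this to the power $-(d+\nu)$ and integrating over such $x$ yields

$$\widetilde N\,\Pr(\widetilde V\le\lambda G/R)\le(1+\lambda R)^{2d+\nu}N.$$

Since $\widetilde V\le V$, the total variation distance is at most $1-N/\widetilde N$. By Markov's inequality, this is at most

$$(2d+\nu)\lambda R+\frac{C_\nu dR^2}{\lambda G}.$$

Choose $\lambda$ and then $G$ to make each term at most $\xi/2$. ∎

**Lemma A.4.** *Let $q\in(1,2]$ and $\ell(u)=(1+u)_+^q-1$. There is $\eta\in(0,1]$, depending only on $q$, such that $\mathbb Ee^{-\eta\ell(U)}\le1$ for every centered log-concave real random variable $U$.*

*Proof.* Let $s^2=\mathbb EU^2$. The case $s=0$ is trivial. Log-concave variables satisfy $\mathbb EU^4\le C_0s^4$ for an absolute constant $C_0$ (Lovász and Vempala, 2007). Hölder's inequality then gives

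$$\mathbb EU_+=\tfrac12\mathbb E|U|\ge s/(2\sqrt{C_0}).$$

By the Paley–Zygmund inequality, $\Pr(U\ge c_0s)\ge c_0$ for an absolute $c_0\in(0,1)$. Put $K=4/c_0$ and require $\eta\le1/K$.

Suppose that $c_0s\ge K$. We have $\ell\ge-1$ everywhere and $\ell(u)\ge u$ for $u\ge0$. Therefore

$$\mathbb Ee^{-\eta\ell(U)}\le(1-c_0)e^\eta+c_0e^{-\eta K}\le1+2\eta-c_0\eta K/2=1.$$

Suppose instead that $c_0s<K$. The function $\ell(u)-qu$ is nonnegative, nondecreasing for $u\geq0$, and at least $c_qu^2$ on $[0,K]$ for some $c_q>0$. Since $U$ is centered, $\mathbb E\ell(U)\ge c_qc_0^3s^2$.

Also, $|\ell(u)|\le2|u|+u^2$ gives $\mathbb E\ell(U)^2\le C_1s^2$ for an absolute $C_1$. The inequality $e^{-y}\le1-y+y^2$, valid for $y\ge-1$, proves the claim once $\eta\le c_qc_0^3/C_1$. ∎

### A.3 Implementation

The unnormalized density of $\pi_t$ is explicit and log-concave. On $\Theta$, its logarithm is polynomially bounded in absolute value. Theorem A.2 therefore applies, and averaging polynomially many draws gives $\theta_t$.

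To compute (5), it suffices to sample the regularized noise conditioned on $P=\tau C-m$ and average the bounded score. For this purpose, consider

$$g(u,y)=u^{\nu-1}e^{-uV(y/u)}\,\mathbf 1\{u>0,\ y\in uP\}.$$

This function is log-concave because $\nu>1$ and the perspective of a convex function is convex. Under its normalized law, $z=y/u$ has density proportional to

$$\mathbf 1_P(z)\int_0^\infty u^{d+\nu-1}e^{-uV(z)}\,du=\Gamma(d+\nu)\,\mathbf 1_P(z)\,V(z)^{-(d+\nu)}.$$

This is the required conditional law.

The bound $uV(y/u)\ge\max\{u,\|y\|/(2R)\}$ supplies the decay needed in Theorem A.2. An inscribed ball of $P$ is given or can be found by linear programming. Let $z_0$ be its center and put $u_0=1/V(z_0)$. Since $V$ is Lipschitz, $g\ge2^{-b}$ on a ball of radius $2^{-b}$ about $(u_0,u_0z_0)$, for a polynomially bounded $b$. Thus Theorem A.2 applies again.

## Appendix B. Derivation of the lower bound

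Assume the hypotheses of Theorem 4.4(b), and let $F$ be the distribution function of $f$. Constants in this appendix may depend on $f$.

A *query* asks for the sign of an affine function of the latent vector. The vectors that give the same answers to an adaptive sequence of queries form a convex polyhedron. We call this list of answers the *transcript*.

### B.1 A hidden coin

**Lemma B.1.** *There are constants $C$ and $\rho<1$ with the following property. For every $J\ge1$ and $k=2^J$, an adaptive query procedure on i.i.d. coordinates with density $f$ uses at most $(CJ)^J$ coordinates in expectation and ends by naming a linear form $W$. The conditional law of $W$ given the transcript is the same for all transcripts. It is symmetric, supported on $[-1,1]$, and satisfies*

$$\Pr(|W|<0.9)\le C\rho^k.$$

*Proof.* A continuous midpoint-concave function is concave. Hence there are $c$ and $h_0>0$ with $f(c+h_0)f(c-h_0)>f(c)^2$. Let $h>0$ be the smallest maximizer of $u\mapsto f(c+u)f(c-u)$ on $[0,h_0]$. Then

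$$\max_{|t|\le0.95}f(c+ht)f(c-ht)<f(c+h)f(c-h).$$

This strict inequality persists under small perturbations, so we may take $c$ and $h$ rational.

Write a pair of coordinates as $(c+s+ht,\ c+s-ht)$. The density $\psi(s,t)$ of $(s,t)$ is continuous, positive and even in $t$. Choose a rational $\xi\in(0,0.01)$ and $\rho<1$ such that

$$\sup_{|s|\le\xi,\ |t|\le0.95}\psi(s,t)\ \le\ \rho\inf_{|s|\le\xi,\ 1-3\xi\le t\le1}\psi(s,t). \tag{8}$$

We build *blocks* recursively.

- For a block of level $0$, take fresh pairs until one satisfies $|s|\le\xi$ and $|t|\le1$.
- For a block of level $j+1$, build two blocks of level $j$. If their averages of $t$ differ by at most $\xi/J$, return their union. Otherwise discard both and repeat.

A block of level $J$ contains $k$ pairs. Let $W$ be its average of $t$.

The two averages compared in an attempt are i.i.d. in $[-1,1]$. Divide this interval into $\lceil2J/\xi\rceil$ equal pieces. By Cauchy–Schwarz, the averages fall in the same piece with probability at least $1/\lceil2J/\xi\rceil$. Wald's identity shows that each level multiplies the expected number of coordinates by at most $2\lceil2J/\xi\rceil$. This gives the cost bound.

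No query involves both a surviving and a discarded coordinate. Given the transcript, the surviving pairs therefore have density proportional to $\prod_{i=1}^k\psi(s_i,t_i)$ on the fixed polytope

$$\mathcal K=\big\{(s,t):\ |s_i|\le\xi,\ |t_i|\le1\text{ for all }i,\quad t-W\mathbf 1\in\mathcal K_0\big\}.$$

Here $\mathcal K_0\subset\mathbf 1^\perp$ is defined by the successful comparisons. It is symmetric and has positive volume in $\mathbf 1^\perp$. The conditional law is invariant under $t\mapsto-t$, so $W$ is symmetric.

Each merge moves an average by at most $\xi/(2J)$, which gives $\mathcal K_0\subset[-\xi,\xi]^k$. After translation, every slice $\mathcal K\cap\{W=w\}$ lies in $[-\xi,\xi]^k\times\mathcal K_0$. It equals this set when $|w|\le1-\xi$.

If $|w|<0.9$, then $|t_i|\le0.95$ for all $i$. If $w\in[1-2\xi,1-\xi]$, then $t_i\in[1-3\xi,1]$ for all $i$. Comparing these two ranges of $w$ by (8) yields $\Pr(|W|<0.9)\le(2/\xi)\rho^k$. ∎

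### B.2 Four convex cells that hide a sign

Let $q_1,\dots,q_4$ be the corners of $[-1,1]^2$ in cyclic order, with indices modulo $4$. Define

$$B_a=\big[(q_a,-1),\,(q_{a+1},1)\big]+[-0.1,0.1]^3,\qquad e_a=(q_{a+1}-q_a)/2.$$

Thus $B_a$ is a thickened diagonal of a side face of the cube. The four polytopes are disjoint. Indeed, the horizontal projections of $B_a$ and $B_{a+1}$ overlap only near $q_{a+1}$, where their heights are at least $0.7$ and at most $-0.7$, respectively.

The height of each diagonal changes at unit rate along its edge. Hence, for $\|w-q_a\|_\infty\le0.1$,

$$(w,y)\in B_{a'}\ \Longrightarrow\ \big(a'=a,\ |y+1|\le0.3\big)\ \text{ or }\ \big(a'=a-1,\ |y-1|\le0.3\big). \tag{9}$$

Conversely, such a point lies in $B_a$ if $|y+1|\le0.1$, and in $B_{a-1}$ if $|y-1|\le0.1$.

Cut the complement of the four polytopes by all their facet planes. Together with the $B_a$, the resulting pieces form a fixed finite convex partition $\mathcal G$ of $\mathbb R^3$.

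### B.3 The instance

For $b_1,b_2,b_3,b_4\in\{\pm1\}$, with $+1$ meaning true, the equation

$$b_1+b_2+2b_3-b_4=1$$

forces $b_3$ to be the NAND of $b_1$ and $b_2$, and it determines $b_4$ uniquely. A NAND circuit with its output set to true therefore becomes a system of at most $r$ equations $\lambda(b)=1$ in $r$ sign variables, with the same number of solutions. Each linear form $\lambda$ has integer coefficients of total absolute value at most $5$, and it takes odd values on sign vectors.

By Valiant and Vazirani (1986), a randomized polynomial-time algorithm that finds the solution whenever it is unique implies $\mathsf{NP}=\mathsf{RP}$. Fix a system with a unique solution $b$, and assume that $r$ is large.

Choose $k=2^J\in[\log^2r,\,2\log^2r)$. Choose an integer constant $M\ge1$ with $F(-0.1M)\le1/4$ and $F(0.1M)\ge3/4$. The latent vector consists of

- one selector coordinate $x_0$;
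- $r$ auxiliary coordinates;
- a group $x_{i,0},\dots,x_{i,k+1}$ for each variable $i$.

Thus $d=\Theta(r\log^2r)$. The true location equals $Mb_i$ throughout group $i$ and is zero elsewhere. In particular, $\|\mu^*\|\le d$.

The half-spaces $x_0\le0$ and $x_0>1$ are cells. Split $(0,1]$ into equal intervals, one for each of the following $O(d)$ tests. The interval containing $x_0$ selects the test whose outcome is revealed.

**Linear tests.** There is one test for the sign of each auxiliary coordinate and one for the sign of each $x_{i,j}-x_{i,0}$ with $j\ge1$. For each equation, there is one test for the sign of $\lambda(x_{1,0},\dots,x_{r,0})-M$.

**Boolean test for variable $i$.** This test depends on a rational number $\kappa\in[M,3M]$ chosen below.

1. Run Lemma B.1 twice on fresh auxiliary coordinates and reveal the transcript. Stop if the coordinates run out. Otherwise call the run *successful*, and let $W=(W_1,W_2)$ be the two linear forms.
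2. Reveal the order of $x_{i,1},\dots,x_{i,k+1}$. Let $Y$ be their median divided by $M$.
3. Reveal the cell of $\mathcal G$ containing $(W,Y)$.
4. If that cell is $B_a$, reveal the sign of $x_{i,0}-\kappa\langle e_a,W\rangle$.

Given the outcomes of steps 1 and 2, the point $(W,Y)$ is a linear function of the latent vector. Every outcome therefore defines a convex polyhedron of size $\mathrm{poly}(d)$, provided $\kappa$ has at most $d$ bits. We discard cells of volume zero.

Since $(CJ)^J=r^{o(1)}$, Markov's inequality shows that step 1 succeeds with probability at least $1/2$.

Let $S$ be the median of the noise coordinates $Z_{i,1},\dots,Z_{i,k+1}$. It is independent of step 1, and its density at $s$ is at most

$$(k+1)f(s)\,\big[4F(s)(1-F(s))\big]^{k/2}. \tag{10}$$

Let $\mathcal E$ be the event that step 1 succeeds but $\min_j|W_j|<0.9$ or $|S|>0.1M$. Lemma B.1 and (10) give $\Pr(\mathcal E)\le\epsilon_d$. Here and below, $\epsilon_d$ denotes a quantity of order $d^{-\omega(1)}$.

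### B.4 Simulation without the solution

**Lemma B.2.** *For every polynomial $T=T(d)$, the grid of mesh $1/(dT)$ in $[M,3M]$ contains a value $\kappa$ for which $T$ observations can be simulated in polynomial time, to total variation error $o(1)$, without knowing $b$.*

*Proof.* Under $\mu^*$, the selector and the linear tests depend only on the noise. The same is true of steps 1 and 2 of every Boolean test. We simulate steps 3 and 4 as if $b_i=1$.

On a successful run outside $\mathcal E$, step 3 returns some $B_a$. The corner nearest to $W$ is $q_a$ if $b_i=-1$, and $q_{a+1}$ if $b_i=1$. In both cases,

$$\langle e_a,W\rangle=b_i|W_{j(a)}|,$$

where $j(a)$ is the coordinate direction of $e_a$. Define an idealized outcome by using this nearest-corner rule on every successful run. It differs from the true outcome only on $\mathcal E$.

Given steps 1 and 2, the signs of $W_1$ and $W_2$ are uniform and independent of their magnitudes. The idealized index $a$ is therefore uniform for either value of $b_i$. Given $a$, the final sign is negative with probability $\mathbb EF\big(b_i(\kappa|W_1|-M)\big)$.

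The true outcome laws for $b_i=1$ and $b_i=-1$ consequently differ by at most $|\Psi(\kappa)|+2\epsilon_d$, where

$$\Psi(\kappa)=\mathbb EF(\kappa|W_1|-M)-\mathbb EF(M-\kappa|W_1|).$$

We have $\Psi(M)\le0$ because $|W_1|\le1$. Lemma B.1 gives $\Psi(3M)>0$ for large $d$. Also, $\Psi$ is $2\|f\|_\infty$-Lipschitz. Some grid point therefore has $|\Psi(\kappa)|\le C/(dT)$, and the total error over $T$ observations is $o(1)$.

Finally, at most $2^{\mathrm{poly}(d)}$ affine forms can be queried, each with coefficients of polynomial bit length. Since $f$ is bounded, sampling the noise to $\mathrm{poly}(d)$ bits answers all queries correctly except with exponentially small probability. ∎

### B.5 Information preservation

**Lemma B.3.** *For every $\kappa\in[M,3M]$ and all large $d$, the partition is $d^{-3}$-informative at $\mu^*$.*

*Proof.* Let $\zeta=d_{\rm TV}(Q_\mu,Q_{\mu^*})$. It suffices to show that $\zeta\le d^{-3}$ implies $\|\mu-\mu^*\|\le Cd^{5/2}\zeta$.

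**Linear constraints.** The observed event $\{x_0\le0\}$ gives $|\mu_0|\le C\zeta$. Under $\mu^*$, each test is selected with probability at least $c/d$. Its outcome laws under $\mu$ and $\mu^*$ therefore differ by at most $Cd\zeta$.

The noise in a linear test has one of finitely many positive continuous densities. It follows that every tested affine form has absolute value at most $Cd\zeta$ at $\mu$.

Define $\mu'$ to equal $\mu_{i,0}$ throughout group $i$ and to vanish elsewhere. Then $\|\mu-\mu'\|_\infty\le Cd\zeta$. Because $f$ has bounded variation, a shift by $s$ changes its law by at most $C|s|$ in total variation. The outcome laws of each Boolean test under $\mu'$ and $\mu^*$ thus differ by at most

$$\zeta'=Cd^2\zeta=o(1).$$

**Recovering the signs.** Run Boolean test $i$ under $\mu^*$ and $\mu'$ with the same noise. Let $A$ and $A'$ be the respective indices of the polytope $B_a$ reached, with the value $\bot$ if none is reached.

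We have $\Pr(A\ne\bot)\ge1/2-\epsilon_d$. Hence $A'\ne\bot$ with positive probability outside $\mathcal E$. On this event, (9) places $(\mu_{i,0}+S)/M$ within $0.3$ of a sign.

To remove $S$ from this statement, note that $M$ can be any sufficiently large constant. We take it large enough that $F(-0.01M)\le1/4$ and $F(0.01M)\ge3/4$. By (10), we may then also require $|S|\le0.01M$, at a cost of $\epsilon_d$ in probability. Consequently,

$$|\mu_{i,0}/M-b_i'|\le0.31$$

for some sign $b_i'$.

For every equation, $|\lambda(b')-1|\le5(0.31)+o(1)<2$. Since $\lambda(b')$ is odd, $b'$ solves the system. Uniqueness gives $b'=b$.

**Local accuracy.** Put $\delta=\mu_{i,0}-Mb_i$, so that $|\delta|\le0.31M$. Each vertical line meets the four polytopes in at most four intervals. Given $W$, the event $A\ne A'$ therefore requires $S$ to lie within $|\delta|$ of one of at most eight points.

By (10), the density of $S$ is $O(k)$ everywhere and at most $\epsilon_d$ outside $[-0.1M,0.1M]$. Together with Lemma B.1, this gives

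$$\Pr(A\ne A',\ \mathcal E)\le\epsilon_d|\delta|. \tag{11}$$

On a successful run outside $\mathcal E$, we have $A\ne\bot$, and (9) gives $A'\in\{A,\bot\}$. On an unsuccessful run, $A=A'=\bot$. Hence

$$\Pr(A\ne A',\ \mathcal E^c)\le\Pr(A\ne\bot,\,A'=\bot)\le\zeta'+\Pr(A=\bot,\,A'\ne\bot).$$

The last event is contained in the event in (11). Therefore

$$\Pr(A\ne A')\le\zeta'+2\epsilon_d|\delta|. \tag{12}$$

Now consider the event that step 4 is reached and returns a positive sign. With the index held at $A$, shifting $x_{i,0}$ by $\delta$ changes its probability by at least

$$|\delta|\,\Pr(A\ne\bot)\min_{[-5M,5M]}f\ \ge\ c|\delta|.$$

Here we used that $Z_{i,0}$ is independent of $(A,W)$. Replacing $A$ by $A'$ changes the probability by at most (12), and the actual difference is at most $\zeta'$. Thus

$$c|\delta|\le2\zeta'+2\epsilon_d|\delta|.$$

For large $d$, this gives $|\delta|\le Cd^2\zeta$ for every $i$. We conclude that $\|\mu-\mu^*\|\le Cd^{5/2}\zeta$. ∎

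### B.6 Proof of Theorem 4.4(b)

Suppose that an estimator as in the theorem runs in time $T(d)=\mathrm{poly}(d)$ on the partitions above. For each of the polynomially many grid values in Lemma B.2, run it for $T$ steps on simulated observations. Each grid value has $O(\log d)$ bits. Take the signs of the output coordinates $\hat\mu_{i,0}$ and check whether they solve the system.

If the system has a unique solution, Lemma B.3 verifies the estimator's promise. By Lemma B.2, at least one run receives a sample within total variation $o(1)$ of the correct law. Since $M\ge1$, this run recovers $b$ with probability at least $2/3-o(1)$.

If the system has no solution, every check fails. The theorem of Valiant and Vazirani now gives $\mathsf{NP}=\mathsf{RP}$. ∎
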